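\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Decode-and-Forward Capacity of Conferencing Relay-Broadcast Networks: A Single-Letter Formula for Two Types of Destinations, and Its Failure for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete memoryless source is broadcast over a noisy channel to destinations that have correlated side information and must all recover it. The destinations relay for each other over an arbitrary directed graph of noiseless links, for any number of rounds. The \emph{decode-and-forward (DF) capacity} is defined as the best source-channel code rate among all codes whose relayed messages are asymptotically determined by the source. A single-letter formula for it, with an unrestricted number of auxiliary layers, is proved for every graph and any number of destinations when i) the destinations are of at most two statistical types, or ii) the source and the channel input are binary and the destinations form two less noisy chains. The formula also governs unrestricted codes. If in such a network the noise has product support and the cut-set constraints around the individual destinations all bind together, then the source-channel capacity meets these constraints if and only if the formula does. Finally, a network with three destinations is constructed in which a DF code on pairs of source letters achieves the source-channel capacity and strictly exceeds the formula.
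\end{abstract}

\section{Introduction}

In a relay-broadcast network the terminals that want a source signal also forward it to each other. In a sensor network each of them has, in addition, its own measurement of that signal. G\"und\"uz, Erkip, Goldsmith and Poor \cite{GEGP} formulated this joint source-channel problem and extended the decode-and-forward (DF) protocol of \cite{CEG} to it. For the case in which every terminal wants the source and at most one of them relays, they showed that DF is optimal. The source-channel capacity is then given by the cuts around the individual destinations, as it is without relaying \cite{Tuncel}.

A second relay creates a difficulty that is absent from that result. Each of two destinations may receive enough information in total, while neither can decode before the other has helped it. Decoding the whole source in a fixed order cannot break this deadlock. Forwarding a compressed observation can, but it spends part of a link on describing noise. This raises two questions. How far can a network with cycles go by forwarding only what has been decoded? And when do the cuts around the individual destinations still give the capacity?

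We study these questions when the destinations cooperate over noiseless conferencing links. We define DF by a property of the code and not by a particular construction: the relayed messages must be asymptotically determined by the source. We find the capacity of this class, on every graph and with no limit on the number of rounds, for two families of networks. In the first the destinations are of at most two statistical types, which covers every network with two destinations. In the second the alphabets of the source and of the channel input are binary, and the destinations form two less noisy chains. The optimal scheme splits both the source and the channel input into thin layers, and each layer is decoded first by the destination that sees it best.

The converse extends to all codes if the noise has product support, for instance if the observations are conditionally independent. In the two families it answers the second question exactly whenever the cuts around the destinations all bind together. The resulting threshold can be far from the one suggested by the cut-set bound. We also show that a restriction on the destinations is needed: with three destinations of different types, layers that span two source letters can be strictly better than all single-letter layers.

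Interactive decoding of a common message was introduced in \cite{DFK} and developed in \cite{DS}. Partial decoding in relay-broadcast channels is studied in \cite{LK}. Bounds for two conferencing decoders, and capacity results for special classes of channels, are given in \cite{FY} and \cite{LSW}. Multicast with side information is treated in \cite{BE} and \cite{YA}. Converses that improve on the cut-set bound for one-way relaying appear in \cite{Zhang,WBO,LO,EGN,GLL}. To our knowledge, these works do not determine the limit of DF under unlimited interaction, or the exact condition for meeting the individual cuts, even for two destinations with general marginal channels.

Several of our tools are borrowed. Liu and \"Ozg\"ur \cite{LO} used reverse hypercontractivity, following \cite{LHV}, to show that a nearly noise-free relay message can be predicted from an independent copy of the relay's observation. We apply their idea to a whole conference at once, so that the loss does not grow with the number of rounds. Describing an infinite-round limit as a least function with concavity properties is due to Ma and Ishwar \cite{MI}, in the context of function computation. The staggering of blocks in our scheme resembles that of universal polar codes \cite{HU}. A two-letter gain for a different three-receiver problem was found in \cite{NY}.

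Section \ref{s:setup} gives the model. Section \ref{s:layers} introduces layerings and their value. The main results are stated in Section \ref{s:main}, and Section \ref{s:three} treats three types of destinations. Section \ref{s:conc} concludes. The longer proofs are in the Appendices.

Alphabets are finite, except in one intermediate construction in Appendix \ref{a:three}. Logarithms are natural unless bits are mentioned. We write $U^k=(U_1,\ldots,U_k)$ and $x^+=\max\{x,0\}$, and $O_{-j}$ denotes the collection of all $O_l$ with $l\neq j$.

\section{Problem Setup}\label{s:setup}

There is a source terminal $T_0$ and there are destinations $T_1,\ldots,T_L$. Terminal $T_j$ observes $S_j^m$, where $(S_0,\ldots,S_L)$ is drawn i.i.d. from $p(s_0,\ldots,s_L)$. We assume throughout that $H(S_0|S_1,\ldots,S_L)>0$. Terminal $T_0$ transmits over a memoryless broadcast channel $p(y_1,\ldots,y_L|x)$.

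For $0\le i\le L$ and $1\le j\le L$, $i\ne j$, there is a noiseless link from $T_i$ to $T_j$ of capacity $C_{ij}\geq0$ per channel use. The letter $\A$ always denotes a nonempty subset of $\{1,\ldots,L\}$, and
\[
C(\A)=\sum_{i\notin\A,\;j\in\A}C_{ij}
\]
is the capacity entering it, including that of the links from $T_0$. We write $C(j)$ for $C(\{j\})$.

\begin{defn}
An $(m,n)$ code consists of the following.
\begin{enumerate}
\item An encoder $X^n=f(S_0^m)$. After the transmission, $T_j$ holds $O_j=(S_j^m,Y_j^n)$.
\item A finite sequence of messages, each with a prescribed sender, recipient and alphabet. A message from $T_0$ is a function of $S_0^m$. A message from a destination $T_i$ is a function of $O_i$ and of the messages it has received so far. The logarithms of the alphabet sizes on link $(i,j)$ sum to at most $nC_{ij}$.
\item Decoders $\hat S_j=g_j(O_j,M_j)$, where $M_j$ is the collection of messages received by $T_j$.
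\end{enumerate}
The transcript is $\Pi=(M_1,\ldots,M_L)$, and $P_e=\Pr\{\hat S_j\neq S_0^m\text{ for some }j\}$.
\end{defn}

The number of messages may grow with $n$. Codes that use the links during the channel transmission, as in \cite{GEGP}, are a special case.

\begin{defn}
A rate $r$ is \emph{achievable} if there are $(m,n)$ codes with $n\to\infty$, $m/n\geq r$ and $P_e\to0$. It is \emph{DF-achievable} if, in addition,
\begin{equation}\label{e:df}
H(\Pi|S_0^m)=o(n).
\end{equation}
The suprema of these rates are the \emph{source-channel capacity} $r^*$ and the \emph{DF capacity} $r_{\rm DF}$.
\end{defn}

By Fano's inequality, (\ref{e:df}) holds whenever the transcript equals a function of the source with probability tending to one. It therefore covers full and partial decoding, binning and network coding, in any combination and with any schedule.

The cuts around the individual destinations give $r_{\rm DF}\le r^*\le\bar r$, where
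\begin{equation}\label{e:local}
\bar r=\max_{p(x)}\min_{j}\frac{I(X;Y_j)+C(j)}{H(S_0|S_j)} .
\end{equation}

\begin{defn}
The network is \emph{balanced} if, at every maximizer in (\ref{e:local}), all $L$ ratios are equal. Its noise has \emph{product support} if the supports of $p(s_1,\ldots,s_L|s_0)$ and of $p(y_1,\ldots,y_L|x)$ are Cartesian products for every $s_0$ and $x$.
\end{defn}

Conditionally independent observations have product support, and so do strictly positive conditional distributions.

\section{Layers: Who Decodes First?}\label{s:layers}

The side information and the channel outputs will be treated in the same way. In this section $Z$ is a generic input with distribution $\mu$, and $O_1,\ldots,O_L$ are its outputs through fixed channels. Let $I_j(\mu)=I(Z;O_j)$.

\begin{defn}
A \emph{layering} of $Z$ is a finite sequence $U_1,\ldots,U_K$ such that $U^K\to Z\to(O_1,\ldots,O_L)$ is a Markov chain and $Z$ is a function of $U^K$. Its \emph{gains} are
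\[
a_{jk}=I(U_k;O_j|U^{k-1}).
\]
The \emph{value} of a set $\A$ is
\begin{equation}\label{e:V}
V_\A(\mu)=\sup\sum_{k}\max_{j\in\A}a_{jk},
\end{equation}
where the supremum is over all layerings, of any length.
\end{defn}

Any sequence satisfying the Markov condition becomes a layering when $Z$ is appended to it. The chain rule gives $\sum_ka_{jk}=I_j(\mu)$, so layering is of no use to a single destination. A group, however, can let a different member decode each layer. We have
\[
\max_{j\in\A}I_j(\mu)\le V_\A(\mu)\le I\big(Z;(O_j)_{j\in\A}\big).
\]
For two destinations we also use
\begin{equation}\label{e:d}
d_{uv}(\mu)=V_{\{u,v\}}(\mu)-I_u(\mu)=\sup\sum_k(a_{vk}-a_{uk})^+ .
\end{equation}
Recall that $O_u$ is \emph{less noisy} than $O_v$ if $I(U;O_u)\geq I(U;O_v)$ for every distribution of $(U,Z)$ \cite{KM}. In that case $a_{uk}\ge a_{vk}$ in every layering, and $d_{uv}=0$. The less noisy relation is equivalent to concavity of $I_u-I_v$ \cite{vD}. The next lemma therefore identifies $V_\A$ as a least upper bound in the less noisy order, taken among functions and not among channels.

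\begin{lem}\label{l:V}
$V_\A$ is the least nonnegative function $F$ of $\mu$ such that $F-I_j$ is concave for every $j\in\A$. It is concave and continuous.
\end{lem}

\begin{IEEEproof}
Let $\mu_k$ be the posterior of $Z$ given $U^k$. Then $a_{jk}=\E I_j(\mu_{k-1})-\E I_j(\mu_k)$. For any $F$ as in the statement and $j\in\A$, this is at most $\E F(\mu_{k-1})-\E F(\mu_k)$. Summing over $k$ gives $V_\A\le F$.

Next, write $\mu=\sum_uP(u)\mu^{u}$ and take the index $u$ as the first layer. For each $u$ in turn, append layers that follow a nearly optimal layering of $\mu^u$ when $U_1=u$ and are constant otherwise. This gives, for $j\in\A$,
\[
V_\A(\mu)\geq I_j(\mu)-\sum_uP(u)I_j(\mu^u)+\sum_uP(u)V_\A(\mu^u).
\]
So $V_\A-I_j$ is concave, and hence so is $V_\A$.

For continuity, let $\mu=(1-\epsilon)\mu^0+\epsilon\mu^1$, and let $Q$ be the mixture index. Since $a_{jk}\le I(U_k;Q|U^{k-1})+I(U_k;O_j|U^{k-1},Q)$, we obtain
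\[
0\le V_\A(\mu)-(1-\epsilon)V_\A(\mu^0)\le H(Q)+\epsilon\log|\mathcal Z| .
\]
Two distributions at total variation distance $\epsilon$ have such representations with the same $\mu^0$.
\end{IEEEproof}

For a binary input the value has a closed form, and one layering serves all sets at once. We identify $\mu$ with $\Pr\{Z=1\}$. For $0<q<1$ let
\[
J_j(q)=-I_j''(q)=\sum_{o}\frac{(p_j(o|1)-p_j(o|0))^2}{q\,p_j(o|1)+(1-q)\,p_j(o|0)},
\qquad G_\mu(q)=\min\{\mu,q\}-\mu q ,
\]
where $p_j$ is the channel to $O_j$ and outputs that never occur are omitted.

\begin{lem}\label{l:binary}
If $Z$ is binary, then
\begin{equation}\label{e:binary}
V_\A(\mu)=\int_0^1G_\mu(q)\max_{j\in\A}J_j(q)\,dq .
\end{equation}
For every $\epsilon>0$ there is one layering that is within $\epsilon$ of the supremum in (\ref{e:V}) for all $\A$.
\end{lem}

\begin{IEEEproof}
The function $I_j$ vanishes at $0$ and $1$, and $0\le J_j(q)\le 1/(q(1-q))$. Hence $I_j(\mu)=\int G_\mu J_j$. It follows that $a_{jk}=\int g_kJ_j$, where $g_k=\E G_{\mu_{k-1}}-\E G_{\mu_k}$. Since $G_\mu(q)$ is concave in $\mu$, we have $g_k\geq0$. Also $\sum_kg_k=G_\mu$. This proves ``$\le$'' in (\ref{e:binary}).

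Every finite martingale that starts at $\mu$ and ends in $\{0,1\}$ is the posterior process of a layering. Take a grid of mesh at most $\eta$ that contains $0$, $\mu$ and $1$, and go through its interior points cyclically. In the layer belonging to a point, the posterior makes a mean-zero step to the two neighboring points if it is at that point, and otherwise stays where it is. After many cycles, a last layer reveals $Z$.

Each $g_k$ with $k<K$ is supported on an interval of length at most $2\eta$. Therefore
\[
\sum_k\max_{j\in\A}a_{jk}\geq\int_0^1(G_\mu-g_K)(q)\,\max_{j\in\A}\ \inf_{|q'-q|\le2\eta}J_j(q')\,dq .
\]
Here $g_K(q)\le q(1-q)\Pr\{0<\mu_{K-1}<1\}$, and this probability vanishes as the number of cycles grows. Now let $\eta\to0$, using monotone convergence and the continuity of $J_j$ on $(0,1)$. The construction does not depend on $\A$.
\end{IEEEproof}

We write $V^s_\A$ and $d^s_{uv}$ when $Z=S_0$ and the outputs are the $S_j$. We write $V^c_\A(p)$ and $d^c_{uv}(p)$ when $Z=X$ has distribution $p$ and the outputs are the $Y_j$.

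\section{Main Results}\label{s:main}

The first two theorems hold for any number of destinations and any graph. We begin with achievability, which is proved in Appendix \ref{a:ach}.

\begin{thm}\label{t:ach}
Take a layering of $S_0$ with gains $a_{jk}$, an input distribution $p(x)$, and a layering of $X$ with gains $b_{jk}$. The rate $r$ is DF-achievable if, for every $\A$,
\begin{equation}\label{e:ach}
r\Big[H(S_0)-\sum_k\max_{j\in\A}a_{jk}\Big]<\sum_k\max_{j\in\A}b_{jk}+C(\A).
\end{equation}
\end{thm}

For the converse, define the \emph{slack} of $T_j$ as
\[
\sigma_j(p,r)=I(X;Y_j)+C(j)-rH(S_0|S_j).
\]
A tree on $\A$ means a spanning tree whose edges are directed away from a root. It need not be related to the links of the network.

\begin{thm}\label{t:conv}
Suppose that either i) $r$ is DF-achievable, or ii) $r$ is achievable and the noise has product support. Then there is a $p(x)$ with $\sigma_j(p,r)\geq0$ for all $j$ such that, for every $\A$ and every tree $\tau$ on $\A$ with root $i$,
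\begin{equation}\label{e:conv}
r\Big[H(S_0|S_i)-\sum_{(u,v)\in\tau}d^s_{uv}\Big]\le I(X;Y_i)+\sum_{(u,v)\in\tau}d^c_{uv}(p)+C(\A)+\Delta .
\end{equation}
In case i), $\Delta=0$. In case ii), $\Delta=\kappa\big(\sum_j\sigma_j(p,r)\big)^{1/2}$, where $\kappa$ depends only on the network.
\end{thm}

The proof is in Appendix \ref{a:conv}. It shows that destinations with little slack cannot afford to exchange descriptions of noise, and that a nearly noise-free conference is essentially a layering of the whole block $(S_0^m,X^n)$.

We now give two families in which the bounds meet. Two destinations have the same \emph{type} if they have the same marginals $p(s_j|s_0)$ and $p(y_j|x)$. We say that $T_u$ \emph{dominates} $T_v$ if $S_u$ is less noisy than $S_v$, as an output of $S_0$, and $Y_u$ is less noisy than $Y_v$.

\begin{defn}
A \emph{two-type network} has at most two types of destinations. In a \emph{binary two-chain network}, $|\mathcal S_0|=2$, $|\mathcal X|\le2$, and the destinations can be split into two groups, each totally ordered by domination.
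\end{defn}

Neither condition restricts the links or the number of destinations. The second family includes a binary source sent over any graph of links to destinations whose side information comes from binary symmetric and binary erasure channels with arbitrary parameters. Define
\begin{equation}\label{e:rV}
r_V=\max_{p(x)}\ \min_{\A}\ \frac{V^c_\A(p)+C(\A)}{H(S_0)-V^s_\A}.
\end{equation}
The denominators are positive because $H(S_0|S_1,\ldots,S_L)>0$.

\begin{thm}\label{t:cap}
Consider a two-type network or a binary two-chain network.
\begin{enumerate}
\item The DF capacity is $r_{\rm DF}=r_V$. In particular, if $r_V=\bar r$, then the source-channel capacity is $\bar r$.
\item If the network is balanced and its noise has product support, then $r^*=\bar r$ if and only if $r_V=\bar r$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
In both families there are layerings of $S_0$ and of $X$ that are nearly optimal for all $\A$ at once. For binary alphabets this is Lemma \ref{l:binary}. With two types, every layering is optimal for a set containing only one type, and all the other sets pose the same optimization problem. Hence Theorem \ref{t:ach} gives $r_{\rm DF}\geq r_V$.

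In both families every $\A$ has members $i$ and $i'$, possibly equal, such that each member of $\A$ is dominated by one of them. Take $i$ as the root, add the edge $(i,i')$ if $i\neq i'$, and attach every other member to one of $i,i'$ that dominates it. The latter edges have $d^s=d^c=0$. Also $V_\A=V_{\{i,i'\}}$ for both the source and the channel. So (\ref{e:conv}) becomes
\begin{equation}\label{e:conv2}
r\,[H(S_0)-V^s_\A]\le V^c_\A(p)+C(\A)+\Delta .
\end{equation}
With $\Delta=0$ this gives $r_{\rm DF}\le r_V$, and the first part follows.

For the second part, suppose that $r^*=\bar r$. Let $r\uparrow\bar r$, and let $p$ be a limit point of the distributions supplied by case ii) of Theorem \ref{t:conv}. All $\sigma_j(p,\bar r)$ are nonnegative, so $p$ is a maximizer in (\ref{e:local}). Since the network is balanced, these slacks are all zero. Thus $\Delta\to0$ along the subsequence, and (\ref{e:conv2}) with Lemma \ref{l:V} gives $\bar r\le r_V$. The reverse inequality always holds, and the other implication is the first part.
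\end{IEEEproof}

As an example, let $S_0$ be a fair bit, let $L$ be even, and let there be no broadcast channel. Let $h\approx0.500$ be the binary entropy of $0.11$ in bits. The odd destinations see $S_0$ through binary symmetric channels with crossover probability $0.11$. The even ones see it through erasure channels with erasure probability $h$. All these channels are independent, and each destination lacks $h$ bits per source letter.

Place the destinations on a directed ring. Each receives $\rho/L$ bits from $T_0$ and $h-\rho/L$ bits from its predecessor, where $0<\rho\le Lh$. The network is balanced with $\bar r=1$. Every proper subset of the ring has at least $h$ bits entering it, so only the full set can make $r_V$ smaller than one. Theorem \ref{t:cap} and Lemma \ref{l:binary} show that $r^*=1$ if and only if
\[
\rho\ \geq\ \frac{1}{\log 2}\int_0^{1/2}\min\Big\{h,\ \frac{0.11\cdot0.89}{\tilde q(1-\tilde q)}\Big\}\frac{dq}{1-q}\ \approx\ 0.446,\qquad \tilde q=0.11+0.78q .
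\]
This threshold holds for all codes and does not depend on $L$. To reach rate one, decoding in a fixed order needs $\rho=Lh$, and multicasting one Slepian--Wolf bin index needs $\rho\geq h$. The full cut-set bound asks only for $\rho\geq H(S_0|S_1,\ldots,S_L)$, which is at most $h^{L/2}$ bits and tends to zero.

\section{Extension to Three Types of Destinations}\label{s:three}

The expression (\ref{e:rV}) makes sense in every network, and one might expect it to remain an upper bound on the DF capacity. It does not.

\begin{thm}\label{t:three}
There is a balanced network with three destinations, conditionally independent side information and a noiseless binary broadcast channel for which
\[
r_V<r_{\rm DF}=r^*=\bar r .
\]
\end{thm}

The source in this example is $S_0=(A_1,A_2,A_3)$, with three independent components uniform on a set of size $q$. For each source letter, $T_j$ sees one of the two components $A_a$ with $a\neq j$, together with its index $a$. The indices are chosen uniformly and independently. In every layering of one letter,
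\[
a_{jk}=\frac12\sum_{a\neq j}I(U_k;A_a|U^{k-1})\le\frac12\sum_{a=1}^3I(U_k;A_a|U^{k-1}).
\]
Hence $V^s_{\{1,2,3\}}\le\frac32\log q$. Two letters can do more than twice as well.

\begin{lem}\label{l:three}
For some $q$ there is a layering of two letters of this source whose gains, with respect to two letters of side information, satisfy $\sum_k\max_ja_{jk}>3\log q$.
\end{lem}

The lemma is proved in Appendix \ref{a:three}. The improvement exhibited there is small, and we have not tried to optimize it.

\begin{IEEEproof}[Proof of Theorem \ref{t:three}]
Take the layering of Lemma \ref{l:three}, and put $W_\A=\frac12\sum_k\max_{j\in\A}a_{jk}$ and $W=W_{\{1,2,3\}}$. Then $\frac32\log q<W<H(S_0)$. Let $Y_1=Y_2=Y_3=X$ be binary, and let $r'=\log2/(H(S_0)-W)$. For each $k$ choose a destination $j(k)$ with the largest gain. Set $C_{0j}=0$ and
\[
C_{ij}=\frac{r'}2\sum_{k:\,j(k)=i}(a_{ik}-a_{jk}).
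\]
Then $C(\A)\geq r'(W-W_\A)$, with equality for singletons. Equivalently,
\[
\log2+C(\A)\geq r'\,[H(S_0)-W_\A],
\]
again with equality for singletons. So the network is balanced and $\bar r=r'$. Theorem \ref{t:ach}, applied to pairs of source letters and a uniform $X$, shows that every $r<r'$ is DF-achievable. On the other hand, the full set in (\ref{e:rV}) gives $r_V\le\log2/(H(S_0)-\frac32\log q)<r'$.
\end{IEEEproof}

\section{Conclusion}\label{s:conc}

We have determined the DF capacity of two-type and binary two-chain conferencing networks on arbitrary graphs. When such a network is balanced and its noise has product support, the same formula decides whether any code meets the cuts around the individual destinations. One relay can be served by decoding the source in one piece \cite{GEGP}. Two types of relays can be served by layering single letters, separately for the source and the channel. With three types, single letters are no longer enough.

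We have not determined the source-channel capacity in general when it lies below $\bar r$. The DF capacity with three unrelated types, and with relay transmissions that interfere with the broadcast channel, also remains open.

\appendices

\section{Proof of Theorem \ref{t:ach}: Staggered layers and network coding}\label{a:ach}

We use the multicast theorem of network coding \cite{ACLY,KoM} in the following form. Finitely many messages are each available at some nodes of a directed graph of noiseless links, which may have cycles. Suppose that, for every set of nodes that contains a sink and lacks some message, the total rate of the messages it lacks is less than the capacity entering it. Then, for large block lengths, there is a code with finitely many rounds by which every sink recovers all the messages without error.

Fix a small $\eta>0$ and let $m=\lceil rn\rceil$. Lengths of strings are measured in nats, and rounding is suppressed.

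\emph{Source code generation:} Let $U^K$ be the source layering and let $\alpha_k=I(U_k;S_0|U^{k-1})$, so that $\sum_k\alpha_k=H(S_0)$. We use a successive refinement Wyner--Ziv code \cite{SM,EK}. For each choice of codewords in the earlier layers, generate $e^{m(\alpha_k+\eta)}$ codewords of layer $k$ according to $p(u_k|u^{k-1})$. Label each with an independent uniform string of length $m(\alpha_k+2\eta)$. The encoder successively chooses codewords that are jointly typical with the source block. Let $D_k$ be the label chosen in layer $k$.

By the covering and packing lemmas, the following hold with probability tending to one. The encoder succeeds, and the chosen codewords determine $S_0^m$, because $S_0$ is a function of $U^K$. Moreover, $T_j$ finds the codeword of layer $k$ from $S_j^m$, the earlier codewords and the first $m(\alpha_k-a_{jk}+2\eta)$ nats of $D_k$. Thus $T_j$ can compute the last $ma_{jk}$ nats of $D_k$ from its side information and everything that precedes them in $D_1,\ldots,D_k$.

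\emph{Channel code generation:} Generate a superposition codebook according to the layering of $X$. Layer $k$ carries a string $E_k$ of length $n(\max_jb_{jk}-\eta)^+$. Treating the later layers as noise, $T_j$ can decode the last $n(b_{jk}-\eta)^+$ nats of $E_k$ from $Y_j^n$ and everything that precedes them in $E_1,\ldots,E_k$. Averaged over the codebook, the error probability vanishes uniformly in the transmitted strings.

\emph{Pieces:} Cut each $D_k$ and each $E_k$ at the points where the $L$ suffixes just described begin. Number the resulting source pieces in their natural order, and do the same for the channel pieces. Let $P$ be a bound on both numbers of pieces that does not depend on $n$. Call $T_j$ an \emph{owner} of a piece if the piece lies in the suffix of $T_j$. An owner can compute a piece once it knows all the earlier pieces of the same block.

The source pieces with no owner in $\A$ have total length
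\begin{equation}\label{e:need}
m\Big[H(S_0)+2K\eta-\sum_k\max_{j\in\A}a_{jk}\Big].
\end{equation}
The channel pieces with an owner in $\A$ have total length
\begin{equation}\label{e:have}
n\sum_k\Big(\max_{j\in\A}b_{jk}-\eta\Big)^+ .
\end{equation}

\emph{Network code:} Form an auxiliary network with the given links. Its messages are one source piece of each number, available at $T_0$ and at the owners of that piece. For each channel piece add a node, with a link from $T_0$ and links to the owners, all with capacity equal to the length of the piece. The sinks are the destinations.

A set that contains $T_0$ lacks no message. A set that excludes $T_0$ and whose destinations are $\A$ lacks the amount (\ref{e:need}). The capacity entering it is at least $nC(\A)$ plus (\ref{e:have}). By (\ref{e:ach}), a multicast code exists when $\eta$ is small. We may assume that each added node forwards its input unchanged. That input is a function of the source pieces, since no link enters $T_0$.

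\emph{Encoding:} Take source blocks $b=1,\ldots,B$ and channel blocks $b=1-P,\ldots,B+P$, with independent codebooks. Assign piece $i$ of block $b$ to stage $b+i$. Each of the stages $1,\ldots,B+P$ then has one channel piece of each number and at most one source piece of each number. Missing source pieces, and channel pieces outside these stages, are set to zero.

In each stage, the network code determines the channel pieces from the source pieces. Terminal $T_0$ computes all of them in advance and transmits the corresponding codewords.

\emph{Decoding and error probability analysis:} The destinations process the stages in order. Suppose that they all know every piece of the earlier stages. Then the owners can compute the source and channel pieces of the current stage. The destinations run the network code over their links, and each recovers all the current source pieces. From these, each also computes all the current channel pieces. This continues the induction, and after the last stage everyone knows the source.

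A first error can occur only in one of the source or channel coding steps above. For fixed $B$ their number does not depend on $n$, so the probability of any error vanishes. We fix codebooks for which it does. When there is no error the transcript is a function of the source, so (\ref{e:df}) holds. The link constraints are met, and the rate is at least $rB/(B+2P)$. Since (\ref{e:ach}) is strict, we may start from a rate slightly above $r$ and take $B$ large.

\section{Proof of Theorem \ref{t:conv}: From a conference to a layering}\label{a:conv}

Consider a sequence of codes achieving $r$. Write $S=S_0^m$, $N=m+n$ and $Z^N=(S_0^m,X^n)$. Given $S$, the observations $(O_{1,t},\ldots,O_{L,t})$ are independent over $t=1,\ldots,N$, and the law of the $t$th depends only on $Z_t$. Let $p_n$ be the average of the distributions of $X_1,\ldots,X_n$.

\emph{Slack bounds the noise in the received messages:} We have
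\[
nC(j)\geq H(M_j|O_j)=I(M_j;S|O_j)+H(M_j|S,O_j).
\]
Also $H(S|O_j)\geq mH(S_0|S_j)-nI(X;Y_j)$, with $X\sim p_n$. By Fano's inequality $m=O(n)$, and
\begin{equation}\label{e:slack}
H(M_j|S,O_j)\le n\,\sigma_j(p_n,m/n)+o(n).
\end{equation}
Pass to a subsequence on which $p_n\to p$ and $m/n\to r'\geq r$. Then $0\le\sigma_j(p,r')\le\sigma_j(p,r)$, and $r'\le\bar r$. It suffices to prove (\ref{e:conv}) for $r'$, because the inequality is trivial when its bracket is negative. So we assume that $r'=r$, and put $\sigma=\sum_j\sigma_j(p,r)$.

\emph{Noise in the whole transcript:} This step is needed only in case ii). Let $P$ be a distribution of $(O_1,\ldots,O_L)$ with product support, and let $\bar P$ be the product of its marginals. Then $c^{-1}\le P/\bar P\le c$ on their common support, for some $c$. We claim that every random variable $W$ satisfies
\begin{equation}\label{e:tensor}
I(W;O_1,\ldots,O_L)\le c^2\sum_jI(W;O_j|O_{-j}).
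\end{equation}
To see this, let $\phi(f,g)=f\log(f/g)-f+g\geq0$. Subadditivity of entropy for product measures \cite{BLM} states that, for $f\geq0$,
\[
\inf_{g\text{ constant}}\E_{\bar P}\,\phi(f,g)\le\sum_j\ \inf_{g=g(o_{-j})}\E_{\bar P}\,\phi(f,g).
\]
Since $\phi\geq0$, the same holds under $P$ with a factor $c^2$. This is the perturbation argument of \cite{HS}. Taking $f(o)=P(o|w)/P(o)$ and averaging over $w$ gives (\ref{e:tensor}).

Choose one $c$ for all source and channel input letters, and condition on a value of $S$. Apply (\ref{e:tensor}) to position $t$, with $W$ consisting of $\Pi$ and all observations at earlier positions. By independence across positions, the $j$th term on the right is at most $I(\Pi;O_{j,t}|O_j^{t-1},O_{-j})$, where $O_{-j}$ now includes all $N$ positions. Sum over $t$ and average over $S$. Since $\Pi$ is a function of $S$ and the observations,
\[
H(\Pi|S)\le c^2\sum_jH(\Pi|S,O_{-j}).
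\]
The variables $S$, $O_{-j}$ and $(M_l)_{l\neq j}$ determine $M_j$, because they determine everything sent by the terminals other than $T_j$. Hence $H(\Pi|S,O_{-j})\le\sum_{l\neq j}H(M_l|S,O_l)$. With (\ref{e:slack}) we conclude that
\begin{equation}\label{e:omega}
H(\Pi|S)\le n\omega+o(n),
\end{equation}
where $\omega=c^2L\sigma$. In case i), (\ref{e:omega}) holds with $\omega=0$ by definition.

\emph{The layering:} Fix $\A$. Let $U_1,\ldots,U_{K-1}$ be the messages with a recipient in $\A$, in the order in which they are sent. Let $U_K$ be the final estimate of one member of $\A$. By Fano's inequality and (\ref{e:omega}),
\begin{equation}\label{e:fano}
H(U^K)\geq mH(S_0)-o(n),\qquad H(U^K|S)\le n\omega+o(n).
\end{equation}
For $j\in\A$, let $\mathcal K_j$ be the set of indices $k$ for which $T_j$ produces $U_k$. For these indices, $U_k=f_k(O_j,U^{k-1})$ for some function $f_k$.

Let $(O'_j)_j$ be a fresh copy of the observations: it has the same conditional law given $S$, and given $S$ it is independent of everything else. With $Z^N$ appended, $U^K$ is a layering of $Z^N$ for the outputs $O'_j$. Let $a_{jk}$ be its gains. The messages from outside $\A$ have total entropy at most $nC(\A)$, so
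\begin{equation}\label{e:chain}
H(U^K)\le nC(\A)+\sum_k\max_{j\in\A}a_{jk}+\sum_{j\in\A}\sum_{k\in\mathcal K_j}H(U_k|U^{k-1},O'_j).
\end{equation}

\emph{Predicting all rounds at once:} We bound the last sum independently of $K$. Let $P=\prod_tP_t$ be a product measure and let $0<\delta<1$. Let $R^P_\delta$ be the kernel that resamples each coordinate from $P_t$ independently with probability $\delta$. Reverse hypercontractivity \cite{MOS}, in the form used in \cite{LHV}, states that for every set $\mathcal B$ and $O'\sim P$,
\begin{equation}\label{e:rhc}
\E\log R^P_\delta(\mathcal B|O')\geq\frac1\delta\log P(\mathcal B).
\end{equation}

Fix $j\in\A$. For a value $u^K$ of $U^K$, let
\[
\mathcal B(u^K)=\{o:\ f_k(o,u^{k-1})=u_k\text{ for all }k\in\mathcal K_j\}.
\]
Let $P^s$ be the law of $O_j$ given $S=s$, which is a product measure. The event $U^K=u^K$ implies $O_j\in\mathcal B(u^K)$. Therefore
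\begin{equation}\label{e:mass}
P^s(\mathcal B(u^K))\geq\Pr\{U^K=u^K|S=s\}.
\end{equation}

Let $\mathcal O_t$ be the alphabet of $O_{j,t}$, and let $\nu$ bound the sizes of all observation alphabets. The kernel
\[
R(o|o')=\prod_{t=1}^N\frac{(1-\delta)\mathbf 1\{o_t=o'_t\}+\delta}{1-\delta+\delta|\mathcal O_t|}
\]
does not depend on $s$, and $R\geq e^{-N\delta\nu}R^{P^s}_\delta$ for every $s$.

Draw $\tilde O$ from $R(\cdot|o')$. For $k\in\mathcal K_j$, let $q_k(\cdot|u^{k-1},o')$ be the law of $f_k(\tilde O,u^{k-1})$, conditioned on $f_l(\tilde O,u^{l-1})=u_l$ for all earlier $l\in\mathcal K_j$. This is well defined for every $u^{k-1}$ that can occur, because $R$ is strictly positive. By the chain rule,
\[
\prod_{k\in\mathcal K_j}q_k(u_k|u^{k-1},o')=R(\mathcal B(u^K)|o').
\]
A conditional entropy is at most the logarithmic loss of any predictor. Hence
\begin{equation}\label{e:predict}
\sum_{k\in\mathcal K_j}H(U_k|U^{k-1},O'_j)\le-\E\log R(\mathcal B(U^K)|O'_j)\le N\delta\nu+\frac{H(U^K|S)}{\delta}.
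\end{equation}
The last step uses (\ref{e:rhc}) and (\ref{e:mass}), together with the fact that $O'_j$ has law $P^s$ given $S=s$ and $U^K=u^K$.

\emph{Single-letterization:} For a tree $\tau$ on $\A$ with root $i$, following the path from the root to a maximizing vertex gives
\begin{equation}\label{e:tree}
\max_{j\in\A}a_{jk}\le a_{ik}+\sum_{(u,v)\in\tau}(a_{vk}-a_{uk})^+ .
\end{equation}
The root terms sum to $I(Z^N;O'_i)\le mI(S_0;S_i)+nI(X;Y_i)$.

Fix an edge $(u,v)$, and let $Q_t=(O'_{v,1},\ldots,O'_{v,t-1},O'_{u,t+1},\ldots,O'_{u,N})$. The telescoping form of the Csisz\'ar sum identity gives, for every $k$,
\[
H(O'_v|U^k)-H(O'_u|U^k)=\sum_{t=1}^N\big[H(O'_{v,t}|Q_t,U^k)-H(O'_{u,t}|Q_t,U^k)\big].
\]
The variable $Q_t$ does not depend on $k$. Subtracting consecutive identities therefore gives
\[
a_{vk}-a_{uk}=\sum_{t=1}^N\big[I(U_k;O'_{v,t}|Q_t,U^{k-1})-I(U_k;O'_{u,t}|Q_t,U^{k-1})\big].
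\]
For each $t$, the sequence $Q_t,U_1,\ldots,U_K,Z^N$ is a layering of the single letter $Z_t$. Take positive parts, sum over $k$ and apply (\ref{e:d}). Since $d^c_{uv}$ is concave by Lemma \ref{l:V}, we obtain
\begin{equation}\label{e:single}
\sum_k(a_{vk}-a_{uk})^+\le m\,d^s_{uv}+n\,d^c_{uv}(p_n).
\end{equation}

\emph{Conclusion:} Insert (\ref{e:fano}) and (\ref{e:predict})--(\ref{e:single}) into (\ref{e:chain}), divide by $n$, and pass to the limit using the continuity in Lemma \ref{l:V}. For every $\delta\in(0,1)$, this gives (\ref{e:conv}) with $\Delta$ replaced by
\[
L\big[(1+\bar r)\nu\delta+\omega/\delta\big].
\]
If $\omega=0$, let $\delta\to0$. Otherwise take $\delta=\min\{\sqrt\sigma,1/2\}$. Since $\sigma$ is bounded by a constant of the network, the expression is at most $\kappa\sqrt\sigma$.

\section{Proof of Lemma \ref{l:three}: A layering of two letters}\label{a:three}

\emph{An accounting identity:} Denote the two source letters by $(A_1,A_2,A_3)$ and $(B_1,B_2,B_3)$, and let $F_j=(A_j,B_j)$. For a given layer, let $\iota(F)$ be its mutual information with $F$ given the earlier layers, and let $\iota(F|F')=\iota(F,F')-\iota(F')$. The gain of $T_j$ in this layer is
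\[
\frac14\sum_{a\neq j}\sum_{b\neq j}\iota(A_a,B_b)=\gamma-\frac{e_j}4,
\]
where
\begin{align}
\gamma&=\frac14\Big[\sum_{a,b}\iota(A_a,B_b)-\sum_a\iota(A_a)-\sum_b\iota(B_b)\Big],\nonumber\\
e_j&=\sum_{b\neq j}\iota(A_j|B_b)+\sum_{a\neq j}\iota(B_j|A_a)+\iota(A_j,B_j)-\iota(A_j)-\iota(B_j).\label{e:excess}
\end{align}
Over any layering, the terms $\gamma$ sum to $\frac14(18-6)\log q=3\log q$. It therefore suffices to find a layering, and to assign a destination $j$ to each layer, so that the corresponding terms $e_j$ have a negative sum.

\emph{Gaussian layers:} We first let the six variables be independent centered Gaussians, and quantize them at the end. Give $A_3$ and $B_3$ variance $3/2$, and the others variance $1$. Represent the vector as
\[
(F_1,F_2,F_3)=\sum_{k=0}^5v_kU_k+G,
\]
where the $U_k$ are independent standard Gaussians and $G$ is an independent Gaussian vector. Revealing $U_k$ subtracts $v_kv_k^{\mathsf T}$ from the conditional covariance. If a subvector $F$ has conditional covariance $\Sigma$ before this layer, and $v$ is the corresponding part of $v_k$, then
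\begin{equation}\label{e:gauss}
\iota(F)=-\tfrac12\log\big(1-v^{\mathsf T}\Sigma^{-1}v\big).
\end{equation}

Let $v_0$ equal $(1,-1)/\sqrt2$ on $F_3$ and zero elsewhere, and assign this layer to $T_1$. Then $e_1=0$, because $F_1$ is independent of $(U_0,F_2,F_3)$. After this layer all variances equal $1$, and the only nonzero covariance is $1/2$, between $A_3$ and $B_3$.

The other five layers depend on a small $\epsilon>0$ and are listed in Table \ref{tab}. Each row gives the assigned destination $j$ and three pairs $(\alpha_l,\beta_l)$. The vector $v_k$ equals $\epsilon^{1/2}(\alpha_l,\beta_l)$ on $F_l$ for $l\neq j$, and $\epsilon^{3/2}(\alpha_j,\beta_j)$ on $F_j$. For small $\epsilon$ the remaining covariance is positive definite, so $G$ exists.

\begin{table}[h]
\centering
\caption{The five small layers. The coefficients $c_{ab}=c_{ba}$ are those before the layer.}\label{tab}
\renewcommand{\arraystretch}{1.3}
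\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$k$ & $j$ & $(\alpha_1,\beta_1)$ & $(\alpha_2,\beta_2)$ & $(\alpha_3,\beta_3)$ & $(c_{12},c_{13},c_{23})$ & $\lim 2e_j/\epsilon^3$\\ \hline
1 & 1 & $(0,0)$ & $(1,-1)$ & $(1,-1)$ & $(0,0,0)$ & $0$\\
2 & 2 & $(3,-3)$ & $(0,0)$ & $(\frac13,-\frac13)$ & $(0,0,1)$ & $2/9$\\
3 & 3 & $(1,1)$ & $(1,1)$ & $(1,1)$ & $(0,1,1)$ & $-2/3$\\
4 & 1 & $(-1,1)$ & $(-1,1)$ & $(1,-1)$ & $(-1,1,1)$ & $0$\\
5 & 3 & $(\frac13,\frac13)$ & $(-3,-3)$ & $(0,0)$ & $(-1,1,0)$ & $2/9$\\ \hline
\end{tabular}
\end{table}

\emph{Evaluation:} During these layers every conditional variance is $1+O(\epsilon)$. The covariance of $A_j$ and $B_j$ is $\theta_j+O(\epsilon)$, with $\theta_1=\theta_2=0$ and $\theta_3=1/2$. For $a\neq b$, the covariance of $A_a$ and $B_b$ is $\epsilon c_{ab}+O(\epsilon^2)$. A layer assigned to $T_j$ subtracts $\alpha_a\beta_b$ from $c_{ab}$ if $j\notin\{a,b\}$, and leaves the other coefficients unchanged. This gives the sixth column of the table.

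For a layer assigned to $T_j$ and for $b\neq j$, (\ref{e:gauss}) and the Schur complement formula give
\[
2\iota(A_j|B_b)=\epsilon^3(\alpha_j-c_{jb}\beta_b)^2+O(\epsilon^4).
\]
Treating the other terms of (\ref{e:excess}) in the same way, we obtain
\[
\frac{2e_j}{\epsilon^3}=\sum_{b\neq j}(\alpha_j-c_{jb}\beta_b)^2+\sum_{a\neq j}(\beta_j-c_{aj}\alpha_a)^2+\frac{\theta_j^2(\alpha_j^2+\beta_j^2)-2\theta_j\alpha_j\beta_j}{1-\theta_j^2}+O(\epsilon).
\]
Substitution gives the last column of the table. The terms $e_j$ of layers $0,\ldots,5$ therefore sum to $-\epsilon^3/9+O(\epsilon^4)$.

At order $\epsilon$, layers 1 and 4 cancel in the covariance block between $F_2$ and $F_3$. Likewise, layers 3 and 5 cancel in the block between $F_1$ and $F_2$. After layer 5, all covariances between $F_2$ and $(F_1,F_3)$ are thus $O(\epsilon^2)$. The covariance matrix stays uniformly positive definite, so
\[
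\Lambda:=I(F_2;F_1,F_3|U_0,\ldots,U_5)=O(\epsilon^4).
\]
Fix $\epsilon$ so small that the sum of the six terms $e_j$ is less than $-5\Lambda$.

\emph{Quantization and the last two layers:} Replace each of the six variables by the index of its cell in a partition of the line into $q$ equiprobable intervals. The indices are independent and uniform, so they form two letters of the required source. Let $q\to\infty$ through powers of two. The mutual information between $(U_0,\ldots,U_k)$ and any set of indices converges to its finite Gaussian value, and hence each $e_j$ converges. Quantization does not increase $\Lambda$. So the strict inequality above holds for some finite $q$. It also survives a sufficiently fine quantization of $U_0,\ldots,U_5$, since conditional entropies of the indices converge under such refinement. All variables are now finite.

Append the layer $U_6=(F_1,F_3)$ and assign it to $T_2$. Each of the five terms with a plus sign in (\ref{e:excess}) is at most $\Lambda$, so $e_2\le5\Lambda$. Finally, append $U_7=F_2$ and assign it to $T_1$. Here $e_1=0$, because $F_1$ is already known.

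The layers determine both source letters. The Markov condition holds because the indices of the components seen by the destinations are drawn independently of all these variables. The sum of the assigned terms $e_j$ is negative, which proves the lemma.

\end{document}
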